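# Gradient Descent Teaches Linear RNNs Regular Languages: Global Convergence and Exact Length Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent neural networks (RNNs) with input-dependent transitions can represent every regular language. Whether gradient-based training finds these representations has remained open. We prove that it does when the hidden state is whitened and the training strings are uniform with geometrically distributed length. For language recognition, each string carries one accept/reject bit. Perturbed stochastic gradient descent on the squared loss then reaches any accuracy in polynomial time, provided that suffixes of logarithmic length separate the states in a well-conditioned way. Below a threshold independent of the width, gradient descent converges geometrically to a network that is correct at every length. For state tracking, we prove a quantitative strict saddle inequality for every automaton at the smallest possible width. Gradient descent therefore converges to an exact solution from almost every initialization, and its perturbed version needs only polynomial time. With auxiliary outputs of arbitrarily small weight, the almost-sure convergence at minimal width extends to recognition of every regular language. Statistical query lower bounds show that neither the mixture of lengths nor the condition on suffixes can be dropped from the polynomial-time guarantee.

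## 1 Introduction

Training a recurrent network to recognize a regular language is one of the oldest experiments in sequence learning (Giles et al., 1992). It has returned as a test for linear RNNs and state-space models, where dense input-dependent transitions suffice to simulate any finite automaton (Merrill et al., 2024; Grazzi et al., 2025). These results show that good weights exist. They do not show that training reaches them, and in experiments it often does not (Shakerinava et al., 2026; Howe, 2026).

We ask whether gradient descent can learn an arbitrary automaton end to end, from one label per string. There are reasons to doubt it. The same matrices are multiplied at every position, so the loss has high degree. At a fixed input length, no statistical query algorithm succeeds efficiently, even if the label reveals the final state (Giapitzakis et al., 2025).

We give a positive answer under two design choices: lengths are geometric, and the recurrence keeps the hidden state whitened. The initial state, transitions and readout are trained jointly. There are four contributions.

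First, we prove a global guarantee for recognition from single-bit labels. Training has two phases. In Phase 1, perturbed stochastic gradient descent (SGD) reduces the loss to $\varepsilon$, at a cost polynomial in the mean length and in the kind of parameters that govern spectral learning. In Phase 2, population gradient descent converges geometrically to an exact solution.

Second, we remove overparameterization for state tracking. For every $m$-state automaton and every width $n\ge m$, gradient descent converges to an exact solution from almost every initialization. Perturbed SGD takes polynomial time, with no assumption on the automaton. Auxiliary outputs, computed from the same single-bit data, transfer the convergence statement to every regular language.

Third, we give an identity that expresses the loss over all lengths through a one-step defect of the recurrence. Any hidden direction that the loss does not use turns this defect into negative curvature.

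Finally, we show that the mixture of lengths and the dependence on suffix length are both necessary for statistical query algorithms.

## 2 Related Work

**Linear RNNs and automata.** The networks we study compute exactly the weighted automata (Rabusseau et al., 2019). Spectral algorithms learn these by factoring a Hankel matrix indexed by short strings (Hsu et al., 2012; Balle et al., 2014). Our contribution is that descent on the prediction loss also succeeds. Mohri (2026) proves smoothness and gradient stability for related layers. Distribution-free learning of automata is cryptographically hard (Kearns and Valiant, 1994).

**Training guarantees for sequence models.** Hardt et al. (2018) prove that gradient descent learns linear dynamical systems, under a condition on the poles that overparameterization can relax. Their transition matrix does not depend on the input, so it cannot express general automata. Transformers provably learn parity and certain group actions when intermediate steps are supervised (Kim and Suzuki, 2025; Huang et al., 2025). For particular task families, easy examples are known to help (Abbe et al., 2023; Wang et al., 2025).

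**Landscapes of recurrent models.** Our cross-Gramians and their gradient formula come from $H_2$ model reduction (Wilson, 1970; Zhang and Lam, 2002). Our constraint is the input-normal form (Moore, 1981; see Balle et al., 2015, for automata). For input-independent transitions, Baratchart and Olivi (1998) study critical points at the true order. Umenberger et al. (2022) obtain global convergence for linear filtering using a regularizer that keeps a cross-covariance with the true state nonsingular. We allow rank collapse and quantify the escape from it. Such a bound is needed because benign local minima are compatible with computational hardness (Furman et al., 2026).

**Saddle points.** Obtaining negative curvature from a rank-deficient factor is familiar in low-rank optimization (Journée et al., 2010). We use the avoidance theorem of Lee et al. (2019). Our escape lemma adapts the coupling of Jin et al. (2017), which was extended to inexact gradients by Yin et al. (2019) and to manifolds by Criscitiello and Boumal (2019).

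## 3 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The alphabet $\Sigma$ has $d\ge2$ letters. For matrices $(A_\sigma)_{\sigma\in\Sigma}$ and a word $w=w_1\cdots w_L$, let $A_w=A_{w_L}\cdots A_{w_1}$, with $A_\emptyset=I$. Running time counts real arithmetic operations.

**Targets.** A target is a bounded weighted automaton
$$f^*(w)=CM_wz_0\in\mathbb R^o,\qquad M_\sigma\in\mathbb R^{m\times m},\qquad \|f^*(w)\|\le1 .$$
We take a minimal representation, scaled so that $\|C\|_2\le1$, and call $m\ge1$ the rank. Minimality means that the vectors $M_wz_0$ span $\mathbb R^m$ and that each $z\ne0$ has $CM_vz\ne0$ for some $v$. One can always take $|v|\le m-1$. Put
$$\kappa=\sup_v\|M_v\|^2\ \ge m .$$
This is finite, because each entry of $M_v$ is a fixed linear combination of coordinates of finitely many values $f^*(uvu')$.

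**Definition 3.1.** For $\gamma\in(0,1]$, the target is *$(k,\gamma)$-observable* if $\sum_{|v|\le k}\|CM_vz\|^2\ge\gamma^2\|z\|^2$ for all $z$. It is *revealing* if $C^\top C=I$.

Every target is $(m-1,\gamma)$-observable for some $\gamma>0$.

**Language recognition.** Here $o=1$ and $f^*$ is the indicator of the language of a deterministic automaton with $N$ states. Let $H_k(v,i)=1$ if $v$ is accepted from state $i$, and $0$ otherwise, for $|v|\le k$. Suppose longer suffixes do not increase the rank of $H_k$, and let $s_{\min}$ be its least nonzero singular value. Compress the $0/1$ transition matrices to $(\ker H_k)^\perp$ and restrict to the reachable subspace. This gives $\kappa\le N$ and $\gamma=\min(1,s_{\min}/\sqrt N)$.

**State tracking.** Here $f^*(w)$ is the one-hot vector of the final state. With $m$ reachable states, the target is revealing and $\kappa=m$.

**Data.** Fix $T\ge2$ and $r=1-1/T$. Strings are drawn from
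$$\mu(w)=(1-r)(r/d)^{|w|},$$
so the mean length is $T-1$. Labels satisfy $\|y\|\le1$ and $\mathbb E[y\mid w]=f^*(w)$.

**Linear RNN.** A network of width $n$ computes $h_0=\sqrt T\,a$ and $h_t=\sqrt{d/r}\,A_{w_t}h_{t-1}$, and outputs $Bh_{|w|}$. Thus
$$f_\theta(w)=\mu(w)^{-1/2}BA_wa .$$
The parameters are $\theta=(U,B)$, where $U=[a,A_1,\dots,A_d]\in\mathbb R^{n\times(1+nd)}$. We impose $UU^\top=I$ using the projection $\Pi(U,B)=((UU^\top)^{-1/2}U,B)$, and write
$$\mathcal M=\{(U,B):UU^\top=I,\ \|B\|<3\}.$$
Training preserves the bound on $B$ automatically.

**Learning objective.** Let $c(U,B)=\mathbb E\langle y,f_\theta(w)\rangle$ and
$$\Phi(\theta)=\mathbb E\|f^*(w)\|^2-2c(U,B)+\|B\|^2 .$$

**Proposition 3.2.** *On $\mathcal M$ we have $\mathbb E\|f_\theta-f^*\|^2\le\Phi(\theta)$, with equality on an open set of full measure.*

So $\Phi$ is the population squared loss, extended continuously across a null set. Write $g(\theta)$ and $H(\theta)$ for its Riemannian gradient and Hessian. *Gradient descent* (GD) is
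$$\theta_{t+1}=\Pi(\theta_t-\eta g(\theta_t)),$$
where $\eta=\Theta(T^{-8})$ is fixed in Appendix A.1.

*Perturbed SGD* runs $J$ epochs, each with two parts.

1. Set $\theta\leftarrow\Pi(\theta+\rho\zeta)$, where $\zeta$ is a uniformly random unit vector.
2. Repeat $\tau$ times: set $\theta\leftarrow\Pi(\theta-\eta\hat g)$. Here $\hat g$ is the tangential gradient of $\|B\|^2-2\cdot\mathbf 1[|w|\le L_*]\langle y,f_\theta(w)\rangle$, averaged over a fresh batch.

It returns the starting point of a uniformly random epoch. Its hyperparameters depend on the target only through bounds on the parameters named in each theorem.

## 4 Language Recognition Problem

**Key challenges.** A single bit does not reveal the state, so changing one transition may affect the label only many letters later. Also, the output has degree about $T$ in the weights, so direct estimates lose factors exponential in $T$.

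Geometric lengths resolve the second difficulty. Deleting the last letter of a nonempty random string leaves a string with the same law $\mu$. This yields the identity (Lemma A.2)
$$\Phi=\|B-CX^\top\|^2+\sum_v(r/d)^{|v|}\,\|CM_vR^\top\|^2 .$$
The first term is the error of the readout. The matrix $R$ measures the part of the target state that is predictable from the previous hidden state and the current letter, but is discarded by the recurrence. The second term is at most $\kappa T\|R\|_2^2$. Hence any error that the readout cannot fix is visible in a single step.

### 4.1 Phase 1: Escape from Saddle Points

We initialize with a *random shift register*. Draw uniform letters $\omega_1,\dots,\omega_{n-1}$, and set
$$B=0,\qquad a=e_1,\qquad A_\sigma e_i=\mathbf 1[\omega_i=\sigma]\,e_{i+1}\ \ (i<n),\qquad A_\sigma e_n=0 .$$

**Theorem 4.1 (Phase 1).** *Let $f^*$ be scalar and $(k,\gamma)$-observable, and let $\varepsilon,\delta\in(0,1)$. There is*
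$$n_0=\operatorname{poly}(d^{k+1},\kappa,1/\gamma,T,1/\varepsilon,1/\delta)$$
*such that, for every $n\ge n_0$, perturbed SGD from a random shift register returns $\theta$ with $\Phi(\theta)<\varepsilon$ with probability at least $1-\delta$. It uses $\operatorname{poly}(n)$ examples and time.*

For a fixed alphabet, the cost is polynomial in the number of states $N$ when $k=O(\log N)$ and $\gamma\ge1/\operatorname{poly}(N)$. The training strings may be polynomially long. Conditioned on any length $L\le T-1$, the squared error is at most $eT\varepsilon$.

The proof shows that the register keeps many unused directions that respond to every short suffix. They carry the defect $R$ to the output, which resolves the first difficulty.

### 4.2 Phase 2: Geometric Convergence and Length Generalization

**Theorem 4.2 (Phase 2).** *For every target there are $\varepsilon_0,c_0>0$, depending on $f^*,d,T$ but not on $n$, with the following property. If $\theta_0\in\mathcal M$ and $\Phi(\theta_0)\le\varepsilon_0$, then GD satisfies $\Phi(\theta_t)\le\varepsilon_0e^{-c_0t}$. Its iterates converge to a network that equals $f^*$ on every string.*

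We have $\|f_\theta(w)-f^*(w)\|^2\le\Phi(\theta)/\mu(w)$. So after $t$ steps, rounding the output classifies *all* strings up to length $\Omega(t)$ correctly. Running Phase 1 to accuracy $\varepsilon_0$ and then Phase 2 learns any regular language exactly in the limit, with probability at least $1-\delta$. Phase 2 uses population gradients.

## 5 State Tracking Problem

When the label reveals the state, no spare width is needed.

### 5.1 Training at Minimal Width

**Theorem 5.1 (Strict saddles).** *Let $f^*$ be revealing, $n\ge m$ and $\varepsilon\in(0,1]$. Every $\theta\in\mathcal M$ with $\Phi(\theta)\ge\varepsilon$ satisfies*
$$\|g(\theta)\|\ge\frac{\varepsilon^{3/2}}{102\,\kappa^3T^3}\qquad\text{or}\qquad\lambda_{\min}(H(\theta))\le-\frac{\varepsilon}{16\,\kappa^2T}.$$

**Theorem 5.2 (Global convergence).** *Let $f^*$ be revealing and $n\ge m$.*

*(1) For almost every $\theta_0\in\mathcal M$, GD converges to a network that equals $f^*$ on every string. The loss eventually decays geometrically.*

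*(2) From every $\theta_0\in\mathcal M$ with $\|B\|\le2$, perturbed SGD returns $\theta$ with $\Phi(\theta)<\varepsilon$ with probability at least $1-\delta$. It uses $\operatorname{poly}(n,o,d,\kappa,T,1/\varepsilon,1/\delta)$ examples and time.*

The width is optimal, since no network of width below $m$ computes $f^*$. The bounds involve no mixing time and no lower bound on state probabilities.

For example, consider products of permutations of $N$ items, labeled by the permutation matrix divided by $\sqrt N$. This target is revealing, with $m\le\kappa\le N^2$. It is learned in polynomial time at width $N^2$, although the automaton can have $N!$ states.

### 5.2 Recognition at Minimal Width via Auxiliary Outputs

Let $f^*$ be scalar. Draw $j$ uniformly from $\{0,\dots,n-1\}$, and draw an example $(w,y)$ conditioned on $|w|\ge j$. Write $w=uv$ with $|v|=j$. Then $u\sim\mu$, independently of $v$. Train on the pair $(u,y\psi(v))$, where
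$$\psi(v)=\tfrac1{\sqrt2}\big(\mathbf 1[v=\emptyset],\lambda\psi_1(v),\dots,\lambda\psi_n(v)\big),\qquad\psi_i(v)=\prod_{l=1}^{|v|}\chi_{i,l,v_l}.$$
The numbers $\chi_{i,l,\sigma}$ are drawn once, independently and uniformly from $[-1,1]$. The weight $\lambda\in(0,n^{-1/2}]$ is arbitrary.

**Corollary 5.3.** *Let $f^*$ be any bounded scalar weighted automaton of rank $m\le n$. For almost every $\chi$ and almost every initialization, GD on these labels converges to a network whose first output equals $f^*/(\sqrt2\,n)$ on every string.*

## 6 Lower Bounds

Perturbed SGD uses the data only through averages with polynomially bounded second moments. It can therefore be simulated with statistical queries (SQ).

**Proposition 6.1.** *(1) Suppose all strings are uniform of one length $L$. Learning revealing targets with $m=\kappa=1$ to squared error $1/4$ requires $2^{\Omega(\min(d,L))}$ queries or tolerance $2^{-\Omega(\min(d,L))}$.*

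*(2) Let $d=2$ and $T=k+1$. Learning $(k,1)$-observable targets with $\kappa=k+1$ under $\mu$ to squared error $1/(12T)$ requires $2^{\Omega(k)}$ queries or tolerance $2^{-\Omega(k)}$.*

Both parts are instances of the standard parity obstruction. The first shows that lengths must be mixed. The second shows that the exponential dependence on $k$ in Theorem 4.1 is unavoidable for SQ algorithms.

## 7 Conclusion

With geometric lengths and a whitened state, gradient methods learn the automata that linear RNNs can represent. The analysis assumes uniform letters and dense transitions, and we have not optimized the polynomial exponents. We leave open whether unperturbed GD at minimal width learns from single-bit labels without auxiliary outputs.

## References

- Abbe, Cornacchia, Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS 2023.
- Absil, Mahony, Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.
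- Balle, Carreras, Luque, Quattoni. Spectral learning of weighted automata. Machine Learning, 2014.
- Balle, Panangaden, Precup. A canonical form for weighted automata and applications to approximate minimization. LICS 2015.
- Baratchart, Olivi. Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. Constr. Approx., 1998.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- Criscitiello, Boumal. Efficiently escaping saddle points on manifolds. NeurIPS 2019.
- Furman, Wäldchen, Bei, Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
- Giapitzakis, Fountoulakis, Nichani, Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.
- Giles et al. Learning and extracting finite state automata with second-order recurrent neural networks. Neural Computation, 1992.
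- Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR 2025.
- Hardt, Ma, Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.
- Howe. The automaton underneath. arXiv:2609.18966, 2026.
- Hsu, Kakade, Zhang. A spectral algorithm for learning hidden Markov models. JCSS, 2012.
- Huang, Wen, Singh, Chi, Chen. Transformers provably learn chain-of-thought reasoning with length generalization. NeurIPS 2025.
- Jin, Ge, Netrapalli, Kakade, Jordan. How to escape saddle points efficiently. ICML 2017.
- Journée, Bach, Absil, Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim., 2010.
- Kearns, Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM, 1994.
- Kim, Suzuki. Transformers provably solve parity efficiently with chain of thought. ICLR 2025.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht. First-order methods almost always avoid strict saddle points. Math. Program., 2019.
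- Merrill, Petty, Sabharwal. The illusion of state in state-space models. ICML 2024.
- Mohri. Rational transductors. arXiv:2602.07599, 2026.
- Moore. Principal component analysis in linear systems. IEEE Trans. Automat. Control, 1981.
- Rabusseau, Li, Precup. Connecting weighted automata and recurrent neural networks through spectral learning. AISTATS 2019.
- Shakerinava, Khavari, Ravanbakhsh, Chandar. The expressive limits of diagonal SSMs for state-tracking. ICLR 2026.
- Umenberger, Simchowitz, Perdomo, Zhang, Tedrake. Globally convergent policy search over dynamic filters for output estimation. arXiv:2202.11659, 2022.
- Wang et al. Learning compositional functions with transformers from easy-to-hard data. COLT 2025.
- Wilson. Optimum solution of model-reduction problem. Proc. IEE, 1970.
- Yin, Chen, Ramchandran, Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. ICML 2019.
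- Zhang, Lam. On $H_2$ model reduction of bilinear systems. Automatica, 2002.

## A Auxiliary Lemmas and Equations

Put $a^*=\sqrt{1-r}\,z_0$ and $A^*_\sigma=\sqrt{r/d}\,M_\sigma$, so that $\sqrt{\mu(w)}f^*(w)=CA_w^*a^*$. Iterating the constraint $UU^\top=I$ gives
$$\sum_{|w|<L}A_waa^\top A_w^\top+\sum_{|w|=L}A_wA_w^\top=I.\tag{1}$$
We repeatedly use
$$\sum_{|w|=L}A_wA_w^\top\preceq I,\qquad\sum_{|w|=L}\|A_w^*\|^2\le\kappa r^L,\qquad\frac1{1-\sqrt r}\le2T.\tag{2}$$

**Proof of Proposition 3.2.** Let $\Gamma=\sum_wA_waa^\top A_w^\top$. Then $\mathbb E\|f_\theta\|^2=\operatorname{tr}(B\Gamma B^\top)$, and (1) gives $\Gamma\preceq I$. This proves the inequality.

The matrix $I-\Gamma$ is fixed by $E\mapsto\sum_\sigma A_\sigma EA_\sigma^\top$. So $\Gamma=I$ whenever $\det(I-\sum_\sigma A_\sigma\otimes A_\sigma)\ne0$. This polynomial equals $1$ at a shift register. Since $\mathcal M$ is a connected analytic manifold, its zero set is closed and null. ∎

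### A.1 Smoothness

Let $\mathcal O=\{\|UU^\top-I\|_2<1/2,\ \|B\|<4\}$. It contains the ball of radius $1/5$ around each point of $\mathcal M$. Set $\bar\Phi=\Phi\circ\Pi$.

**Lemma A.1.** *The maps $\Pi$ and $\bar\Phi$ are analytic on $\mathcal O$. Their first three derivatives have norm at most $\Lambda=\Lambda_0T^4$, for an absolute constant $\Lambda_0\ge1$.*

*Proof.* Take arbitrary matrices $U^{(0)},\dots,U^{(L)}$ of the shape of $U$, and let $x_w=A^{(L)}_{w_L}\cdots A^{(1)}_{w_1}a^{(0)}$. Induction on $L$ gives $\sum_{|w|=L}x_wx_w^\top\preceq\prod_i\|U^{(i)}\|_2^2\,I$. Hence
$$\Big(\sum_{|w|=L}\|Bx_w\|^2\Big)^{1/2}\le\|B\|\prod_{i=0}^L\|U^{(i)}\|_2.\tag{3}$$
Let $c_L$ be the contribution of length $L$ to $c$. By Cauchy–Schwarz, it is the diagonal of a multilinear form bounded by $\sqrt{(1-r)r^L}$ times the right side of (3). The same bound holds over $\mathbb C$, so $c$ is analytic for $\|U\|_2<r^{-1/2}$. Where $\|U\|_2=1$ and $\|B\|<4$, its $j$-th derivative is $O(\sum_L(L+2)^jr^{L/2})=O(T^{j+1})$.

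Next, $(UU^\top)^{-1/2}U=\sum_j\binom{-1/2}{j}(UU^\top-I)^jU$. On $\mathcal O$, the first three derivatives of the $j$-th term have norm $O((j+1)^32^{-j})$, in any dimension. The chain rule finishes the proof. ∎

Fix $\eta=1/(10\Lambda^2)$. At $\theta\in\mathcal M$, the derivative $P=D\Pi(\theta)$ is the orthogonal projector onto the tangent space. Moreover $g=\nabla\bar\Phi$ and $H=P\,\nabla^2\bar\Phi\,P$. If $\|\hat g-g\|\le\nu\le1$, Taylor's theorem and $\eta\Lambda\le1$ give
$$\Phi(\Pi(\theta-\eta\hat g))\le\Phi(\theta)-\tfrac\eta2\|g\|^2+\tfrac\eta2\nu^2.\tag{4}$$

### A.2 Gradient Calculation

On $n\times m$ matrices define $\mathcal D(E)=E-\sum_\sigma A_\sigma^\top EA_\sigma^*$. By (2) and Cauchy–Schwarz at each length,
$$\mathcal D^{-1}(E)=\sum_vA_v^\top EA_v^*,\qquad\|\mathcal D^{-1}(E)\|\le2T\sqrt\kappa\,\|E\|.\tag{5}$$
Define
$$X=\sum_wA_wa\,(A_w^*a^*)^\top,\qquad Y[B]=\mathcal D^{-1}(B^\top C),$$
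$$Z^\top=[a^*,A_1^*X^\top,\dots,A_d^*X^\top],\qquad R=(I-U^\top U)Z .$$
We write $Y=Y[B]$ for the current readout. Splitting off the last letter gives $X=UZ$. Also $c=\langle B,CX^\top\rangle=a^\top Ya^*$. Since $|c|\le\|B\|$ for every $B$, we have $\|CX^\top\|\le1$.

**Lemma A.2.** *Let $U'$ also have orthonormal rows, and let $X',Z'$ be defined from $U'$. Then*
$$\Phi=\|B-CX^\top\|^2+\sum_v\|CA_v^*R^\top\|^2,\tag{6}$$
$$c(U',B)-c(U,B)=\langle U'-U,\ YZ'^\top\rangle,\tag{7}$$
$$\|g\|^2\ge4\|B-CX^\top\|^2+4\|YR^\top\|^2.\tag{8}$$

*Proof.* Let $\Gamma^*=\sum_wA_w^*a^*a^{*\top}A_w^{*\top}$ and $\Delta=\Gamma^*-X^\top X$. Completing the square gives $\Phi=\|B-CX^\top\|^2+\operatorname{tr}(C\Delta C^\top)$. Using $a^*a^{*\top}=\Gamma^*-\sum_\sigma A_\sigma^*\Gamma^*A_\sigma^{*\top}$, we get
$$R^\top R=Z^\top Z-X^\top X=\Delta-\sum_\sigma A_\sigma^*\Delta A_\sigma^{*\top}.$$
Iterate this identity. The remainder tends to zero by (2), so
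$$\Gamma^*-X^\top X=\sum_vA_v^*R^\top RA_v^{*\top}.\tag{9}$$
This proves (6).

For (7), note that $\langle U',YZ'^\top\rangle=\langle U'Z',Y\rangle=\langle X',Y\rangle$, whereas
$$\langle U,YZ'^\top\rangle=a^\top Ya^*+\Big\langle X',\sum_\sigma A_\sigma^\top YA_\sigma^*\Big\rangle=c(U,B)+\langle X',Y-B^\top C\rangle .$$
Subtract, and use $\langle X',B^\top C\rangle=c(U',B)$.

By (7), the derivative of $c$ in a tangent direction $V$ is $\langle V,YZ^\top\rangle$. The tangent space contains $\{V:VU^\top=0\}$, and the projection of $YZ^\top$ onto this subspace is $YR^\top$. Together with $\nabla_B\Phi=2(B-CX^\top)$, this gives (8). ∎

### A.3 Negative Curvature

Let $\varepsilon\in(0,1]$, and suppose $\Phi\ge\varepsilon$ and $\|g\|^2\le2\varepsilon$. By (2), (6) and (8), we have $\varepsilon\le\|g\|^2/4+\kappa T\|R\|_2^2$. Therefore
$$\|R\|_2\ge R_0:=\sqrt{\varepsilon/(2\kappa T)}.\tag{10}$$
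Let $\xi$ and $q$ be top left and right unit singular vectors of $R$. Then $U\xi=0$ and $Z^\top\xi=R^\top\xi=\|R\|_2\,q$. For a unit vector $p\in\mathbb R^n$, define
$$U(t)=U+p\,\big(\xi\sin t+U^\top p\,(\cos t-1)\big)^\top .$$
This rotates the row $p^\top U$ towards $\xi^\top$ and keeps the rows orthonormal. Let $\dot X,\dot Z$ be the derivatives of $X,Z$ along this curve at $t=0$. Differentiating (7) twice gives
$$K(p):=\frac{d^2}{dt^2}c(U(t),B)\Big|_{t=0}=p^\top Y\,(2\dot Z^\top\xi-X^\top p).\tag{11}$$

**Lemma A.3.** *In this setting, suppose $\|p\|=\|\dot B\|=1$ and $\beta\in(0,1]$ satisfy*
$$p^\top Y[\dot B]\,q\ge\beta,\qquad|K(p)|\le\beta^2R_0^2/2 .$$
*Then $\lambda_{\min}(H)\le-\beta^2R_0^2/2$.*

*Proof.* Let $b=\beta R_0\le1$ and follow the curve $(U(t),B+tb\dot B)$. By (7), the derivative of $c(U(t),\dot B)$ at zero is $\|R\|_2\,p^\top Y[\dot B]q\ge b$. Since $c$ is linear in the readout, the second derivative of $\Phi$ at zero is at most
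$$2b^2-4b^2+2|K(p)|\le-b^2 .$$
The acceleration $(-pp^\top U,0)$ is normal to $\mathcal M$, so this derivative is the Hessian form evaluated at the velocity. The squared speed is $1+b^2\le2$. ∎

### A.4 Escape with Sampled Gradients

Let $D$ be the number of parameters.

**Lemma A.4.** *Let $\alpha,\delta\in(0,1)$. Perturbed SGD can be configured with*
$$S=J(\tau+1)=\operatorname{poly}(T,1/\alpha,1/\delta,\log D)$$
*updates, and with batch size and $L_*$ polynomial in $T,1/\alpha,1/\delta,D$, so that the following holds. Start in $\mathcal M$ with $\|B\|\le2$. Suppose each point of $\mathcal M$ within distance $S$ of the start that has $\Phi\ge\varepsilon$ satisfies $\|g\|\ge\alpha$ or $\lambda_{\min}(H)\le-\alpha$. Then the output has $\Phi<\varepsilon$ with probability at least $1-\delta$.*

*Proof.* **Parameter setup.** Put
$$s=\frac{\alpha}{9\Lambda\tau},\quad\Delta_1=\frac{\eta s^2}{22\tau},\quad\rho^2=\frac{\delta\Delta_1}{4\Lambda},\quad\nu=\frac{\rho}{\tau\sqrt D},\quad J=\Big\lceil\frac{36}{\delta\Delta_1}\Big\rceil .$$
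Choose $\tau\ge1/\eta$ so that $(1+\eta\alpha)^\tau>7s\sqrt D/\rho$. Since $s/\rho=\sqrt{88\Lambda\tau/(\delta\eta)}$, we can take $\tau=O((\eta\alpha)^{-1}\log(\Lambda D/(\alpha\delta)))$. These choices give $\rho\le\min(\eta,s/(4\Lambda^2))$.

For now, assume every gradient estimate has error at most $\nu$. A gradient step then gives $\|B^+\|\le(1-2\eta)\|B\|+3\eta$. Hence $\|B\|\le2$ at the start of every epoch, and $\|B\|<3$ throughout. Each update moves $\theta$ by at most $1$, so the hypothesis applies to every iterate.

**Progress in one epoch.** Let an epoch start at $\theta$ with $\Phi(\theta)\ge\varepsilon$. Let $g_0,\dots,g_{\tau-1}$ be the true gradients at its steps. We claim that with probability at least $1/11$,
$$\sum_{t<\tau}\|g_t\|^2\ge s^2/\tau.\tag{12}$$
If $\|g(\theta)\|\ge s$, then $\|g_0\|\ge s-\Lambda^2\rho\ge3s/4$, and (12) holds.

Otherwise, the least eigenvalue of $H(\theta)$ is $-\ell\le-\alpha$, with unit tangent eigenvector $v$. The iterates before projection satisfy $x_0=\theta+\rho\zeta$ and $\|x_{t+1}-G(x_t)\|\le\eta\nu$, where
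$$G(x)=\Pi(x)-\eta\nabla\bar\Phi(\Pi(x)).$$
Differentiating the identity $D\Pi(\theta)g(\theta)=g(\theta)$ along $\mathcal M$ gives $\|(I-P)\nabla^2\bar\Phi\,P\|_2\le\Lambda s$ at $\theta$. Also $DG$ is $2\Lambda$-Lipschitz on the ball of radius $s$ about $\theta$. On this ball, $DG$ is therefore within $3\Lambda s\le1/(3\tau)$ of
$$W=P-\eta H(\theta),\qquad\text{where }\|W\|_2=1+\eta\ell\text{ and }Wv=(1+\eta\ell)v .$$

Call $\zeta$ *stuck* if some admissible sequence of errors keeps $x_0,\dots,x_\tau$ in this closed ball. Suppose $|\langle\zeta,v\rangle|\ge1/(2\sqrt D)$, and that both $\zeta$ and its reflection $\zeta-2\langle\zeta,v\rangle v$ are stuck. The two trajectories initially differ by a multiple of $v$ of length at least $\rho/\sqrt D$. At each step, their difference is multiplied by a matrix within $1/(3\tau)$ of $W$ and shifted by at most $2\eta\nu$. As $(1+1/(3\tau))^\tau<1.4$, their final distance is at least
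$$(1+\eta\ell)^\tau\big(0.6\,\rho/\sqrt D-2.8\,\eta\nu\tau\big)\ge0.3\,(1+\eta\alpha)^\tau\rho/\sqrt D>2s .$$
This is a contradiction. The Paley–Zygmund inequality gives $\Pr(|\langle\zeta,v\rangle|\ge1/(2\sqrt D))\ge3/16$. So $\zeta$ is not stuck with probability at least $3/32>1/11$.

In that case the trajectory leaves the ball. Summing its increments gives $s\le2\Lambda\rho+\Lambda\eta\sum_t\|g_t\|$, and hence $\sum_t\|g_t\|\ge s$. Cauchy–Schwarz yields (12).

**Summing over epochs.** The perturbation has mean zero, so it raises $\Phi$ by at most $\Lambda\rho^2/2$ in expectation. By (4) and (12), the conditional expected change in an epoch is at most
$$\Lambda\rho^2-\Delta_1\mathbf 1[\Phi(\theta)\ge\varepsilon].$$
Initially $\Phi\le9$, and always $\Phi\ge0$. A uniformly random epoch thus starts with $\Phi\ge\varepsilon$ with probability at most $(\Lambda\rho^2+9/J)/\Delta_1\le\delta/2$.

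**Sampling error.** By (3), discarding lengths above $L_*$ biases the gradient by $O(\sum_{L>L_*}(L+1)r^{L/2})$. This is at most $\nu/2$ for some $L_*=O(T\log(T/\nu))$. Applying (3) to each partial derivative gives
$$\mathbb E\big[\mathbf 1[|w|\le L_*]\,\|\nabla_\theta\langle y,f_\theta(w)\rangle\|^2\big]\le9D(L_*+1)^3 .$$
By Chebyshev's inequality, batches of size $O(DL_*^3S/(\delta\nu^2))$ make each error exceed $\nu$ with conditional probability at most $\delta/(2S)$. Replace any such estimate by the true gradient. The analysis above applies to this modified run, which agrees with the actual run with probability at least $1-\delta/2$. ∎

## B Proofs for the Language Recognition Problem

### B.1 Phase 1

**Proof of Theorem 4.1.** For a unit vector $q\in\mathbb R^m$, define scalars $\phi_v=CA_v^*q$ and the $n\times n$ matrix
$$F_q(U)=\sum_v\phi_vA_v .$$
By (5), $p^\top Y[\dot B]q=\dot BF_q(U)p$. We will show that $F_q(U)$ stays large on $\ker Y^\top$.

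**Size at initialization.** Let $U^0$ be the shift register. Let $N_v$ count the occurrences of $v$ in $\omega_1\cdots\omega_{n-1}$, with $N_\emptyset=n$. For $|v|\le k<n$, the mean of $N_v$ is $(n-|v|)d^{-|v|}$ and its variance is at most $2kn$. If $n\ge\operatorname{poly}(d^{k+1},1/\delta)$, Chebyshev's inequality and a union bound give $N_v\ge n/(2d^k)$ for all these $v$, with probability at least $1-\delta/2$. Assume this event.

The matrices $A_v^0$ have pairwise disjoint supports, and $\|A_v^0\|^2=N_v$. Observability and $r\ge1/2$ give, for every unit $q$,
$$\|F_q(U^0)\|^2=\sum_vN_v\phi_v^2\ge\frac{n\gamma^2}{2(2d^2)^k}\ge4\beta^2n,\qquad\beta:=\frac{\gamma}{3(2d^2)^{k/2}}.\tag{13}$$

**Stability.** For any $U,U'$ with orthonormal rows, we claim that
$$\|F_q(U)\|_2\le2T\sqrt\kappa,\qquad\|F_q(U)-F_q(U')\|\le4T^2\sqrt\kappa\,\|U-U'\|.\tag{14}$$
By (2), the block row $[A_v]_{|v|=L}$ has operator norm at most $1$, and $\sum_{|v|=L}\phi_v^2\le\kappa r^L$. Summing over $L$ proves the first bound.

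For the second, telescope the degree-$L$ part of the difference into $L$ terms of the form
$$\sum_{w,\sigma}A_w(A_\sigma-A'_\sigma)\,G_{\sigma,w},\qquad G_{\sigma,w}=\sum_u\phi_{u\sigma w}A'_u,$$
where $|u|$ and $|w|$ are fixed and sum to $L-1$. The block row bound gives $\|G_{\sigma,w}\|_2^2\le\sum_u\phi_{u\sigma w}^2$. Applying it again to the sum over $w$, the squared Frobenius norm of the term is at most
$$\sum_w\Big\|\sum_\sigma(A_\sigma-A'_\sigma)G_{\sigma,w}\Big\|^2\le\|U-U'\|^2\sum_{w,\sigma}\|G_{\sigma,w}\|_2^2\le\|U-U'\|^2\kappa r^L .$$
Since $\sum_LLr^{L/2}\le4T^2$, this proves (14).

**Negative curvature along the run.** Let $\alpha=\beta^2\varepsilon/(4\kappa T)$, and take $S$ from Lemma A.4 with failure probability $\delta/2$. The number $S$ depends on $n$ only polylogarithmically. So there is $n_0$ of the stated form such that all $n\ge n_0$ satisfy
$$\beta\sqrt n\ge4T^2\sqrt\kappa\,S+2T\kappa .$$

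Consider $\theta\in\mathcal M$ within distance $S$ of the start, with $\Phi\ge\varepsilon$ and $\|g\|<\alpha$. Then $\|g\|^2\le2\varepsilon$, so we may take $q$ as in Appendix A.3. Let $E$ be the orthogonal projector onto $\ker Y^\top$. This kernel has codimension at most $m\le\kappa$. By (13) and (14),
$$\|F_q(U)E\|\ge2\beta\sqrt n-4T^2\sqrt\kappa\,S-2T\sqrt{\kappa m}\ge\beta\sqrt n .$$
Thus some unit $p\in\ker Y^\top$ has $\|F_q(U)p\|\ge\beta$. Take $\dot B=(F_q(U)p)^\top/\|F_q(U)p\|$. By (11), $K(p)=0$, so Lemma A.3 gives $\lambda_{\min}(H)\le-\alpha$. This verifies the hypothesis of Lemma A.4 and proves the theorem. ∎

### B.2 Phase 2

**Proof of Theorem 4.2.** Implied constants here depend only on the target, $d$ and $T$. By minimality, both $\Gamma^*$ and
$$Q=\sum_vA_v^{*\top}C^\top CA_v^*$$
are positive definite. The second term of (6) equals $\operatorname{tr}(RQR^\top)$. So $\|R\|=O(\sqrt\Phi)$, and (9) gives $X^\top X=\Gamma^*+O(\Phi)$.

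The block of $R=Z-U^\top X$ belonging to the letter $\sigma$ is $R_\sigma=XA_\sigma^{*\top}-A_\sigma^\top X$. Using $Q=C^\top C+\sum_\sigma A_\sigma^{*\top}QA_\sigma^*$, we find
$$\mathcal D(Y-XQ)=(B-CX^\top)^\top C-\sum_\sigma R_\sigma QA_\sigma^* .$$
By (5), $Y=XQ+O(\sqrt\Phi)$. Hence there are $\varepsilon_0\in(0,1)$ and $s_0>0$ such that the $m$-th singular value of $Y$ is at least $s_0$ whenever $\Phi\le\varepsilon_0$. On this set, (6) and (8) give
$$\|g\|^2\ge4\min(1,s_0^2/\|Q\|_2)\,\Phi .$$
By (4), GD stays in this set and reduces $\Phi$ by a constant factor at each step. Also $\|g(\theta_t)\|^2\le2\Phi(\theta_t)/\eta$, so the step lengths are summable. The limit has $\Phi=0$. Since $\mu$ has full support, Proposition 3.2 shows that it equals $f^*$ everywhere. ∎

## C Proofs for the State Tracking Problem

**Proof of Theorem 5.1.** Suppose $\|g\|<\varepsilon^{3/2}/(102\kappa^3T^3)$. Then Appendix A.3 applies. Since $36\cdot2^{3/2}<102$, we also have
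$$\|g\|\le\frac{R_0^3}{36(\kappa T)^{3/2}}.\tag{15}$$

Choose a unit vector $p$ minimizing $\|Y^\top p\|$. If $n>m$, the minimum is zero. If $n=m$, it is the least singular value of $Y$. In both cases, (8) and (10) give
$$\|Y^\top p\|\le\|Yq\|=\frac{\|YR^\top\xi\|}{\|R\|_2}\le\frac{\|g\|}{2R_0}.$$

Because $C$ is an isometry, $\|X\|=\|CX^\top\|\le1$. Differentiating $c=\langle B,CX^\top\rangle$ along $U(t)$ and using (3) gives
$$\|\dot X\|\le\sum_L(L+1)\sqrt{(1-r)r^L}\le4T^{3/2},\qquad\|\dot Z\|\le\sqrt\kappa\,\|\dot X\| .$$
By (11) and (15),
$$|K(p)|\le9\sqrt\kappa\,T^{3/2}\,\frac{\|g\|}{2R_0}\le\frac{R_0^2}{8\kappa}.$$

Now set $B_1=C\,\mathcal D(pq^\top)^\top$. Since $C^\top C=I$, we have $Y[B_1]=pq^\top$. By (2),
$$0<\|B_1\|\le1+\sum_\sigma\|A_\sigma^\top p\|\,\|A_\sigma^{*\top}q\|\le2\sqrt\kappa .$$
Apply Lemma A.3 with $\dot B=B_1/\|B_1\|$ and $\beta=1/(2\sqrt\kappa)$. It gives $\lambda_{\min}(H)\le-R_0^2/(8\kappa)=-\varepsilon/(16\kappa^2T)$. ∎

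**Proof of Theorem 5.2.** Part (2) follows from Theorem 5.1 and Lemma A.4. We prove part (1).

**The iterates converge.** The update of the readout gives $\|B^+\|\le(1-2\eta)\|B\|+2\eta$. So the GD map $\Psi$ sends $\mathcal M$ into itself, and every orbit stays in a compact subset. By (4), $\Phi_t=\Phi(\theta_t)$ decreases to a limit $\Phi_\infty$, and $g_t=g(\theta_t)$ tends to zero. If $\Phi_t=\Phi_\infty$ for some $t$, the orbit is constant from then on.

Otherwise we use the argument of Absil et al. (2005). The Łojasiewicz inequality for the analytic function $\bar\Phi$, applied on the compact set of limit points, gives $b>0$ and $\iota\in(0,1)$ with $\|g_t\|\ge b(\Phi_t-\Phi_\infty)^{1-\iota}$ for large $t$. By concavity and (4),
$$(\Phi_t-\Phi_\infty)^\iota-(\Phi_{t+1}-\Phi_\infty)^\iota\ge\iota b\eta\,\|g_t\|/2 .$$
Thus $\sum_t\|g_t\|<\infty$, and the orbit converges to a critical point.

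**The limit is almost surely optimal.** We use Theorem 2 of Lee et al. (2019): if a $C^1$ self-map of a manifold has nonsingular derivative everywhere, then the initial points that converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set.

For a tangent vector $v$,
$$D\Psi(\theta)v=D\Pi(\theta-\eta g)\,(v-\eta\nabla^2\bar\Phi\,v).$$
Lemma A.1 gives $\|D\Psi(\theta)v-v\|\le2\eta\Lambda^2\|v\|=\|v\|/5$, so $D\Psi$ is nonsingular. At a critical point, $D\Psi=I-\eta H$ on the tangent space. If $\Phi>0$ there, Theorem 5.1 gives an eigenvalue greater than $1$. Hence $\Phi_\infty=0$ for almost every initialization, and Theorem 4.2 finishes the proof. ∎

**Proof of Corollary 5.3.** The new labels have norm at most $1$. Their conditional mean is $C'M_uz_0$, where $C'=\mathbb E_v[\psi(v)\,CM_v]$. The first row of $C'$ is $C/(\sqrt2\,n)$, and the other $n$ rows are independent.

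Fix $z\ne0$. The product of one of these random rows with $z$ is a polynomial in $\chi$, in which distinct words $v$ contribute distinct monomials. Some $v$ with $|v|\le m-1\le n-1$ has $CM_vz\ne0$. So the polynomial is not identically zero, and the product is nonzero almost surely.

Each successive row therefore lowers the dimension of the common kernel, almost surely, until the kernel is trivial. As $n\ge m$, the matrix $C'$ is injective. A change of basis in $\mathbb R^m$ makes $C'^\top C'=I$. The new target is then revealing, and Theorem 5.2(1) applies. ∎

## D Proof of the Lower Bounds

We use the following result of Blum et al. (1994). Suppose $N$ functions with values $\pm1$ have pairwise correlations at most $N^{-3}$ in absolute value. Then an SQ algorithm that learns them to classification error $1/4$ needs $N^{\Omega(1)}$ queries or tolerance $N^{-\Omega(1)}$. For such targets, the sign of a predictor has classification error at most its squared error.

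**Proof of Proposition 6.1.** (1) For $V\subseteq\Sigma$, let $f_V(w)=(-1)^{|\{i:\,w_i\in V\}|}$. This target is revealing, with $m=\kappa=1$. At length $L$, the correlation of $f_V$ and $f_{V'}$ is $(1-2|V\triangle V'|/d)^L$. By Hoeffding's inequality, there are $2^{\Omega(d)}$ sets whose pairwise symmetric differences have sizes in $[d/4,3d/4]$. Their correlations are at most $2^{-L}$ in absolute value. Keep at most $2^{L/3}$ of them and apply the cited result.

(2) Let $\Sigma=\{\pm1\}$. For $V\subseteq\{1,\dots,k\}$, set $f_V(w)=\prod_{i\in V}w_i$ if $|w|=k$, and $f_V(w)=0$ otherwise. A signed shift on $k+1$ coordinates computes $f_V$, with $\kappa=k+1$ and $\gamma=1$. Length $k$ has probability at least $1/(eT)$. So squared error $1/(12T)$ gives classification error below $1/4$ at that length. The other lengths carry no information about $V$, so each query can be answered by one query to the uniform parity problem on $k$ bits. Its $2^k$ targets are pairwise orthogonal, and the cited result applies. ∎
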